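# Exact constants for robust estimation on some non-regular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of Hellinger robustness on models that are not regular and whose dimension may be large. Suppose that the model has metric dimension $D=o(n)$ and satisfies two local conditions, on the tails of likelihood ratios and on mixtures. For each small $\delta>0$ and large $n$, we show that some estimator has risk at most the minimax risk for $(1-\delta)n$ observations, plus $\delta D/n$, plus a multiple of the squared distance from the true density to the model.

We then compute the minimax constant when the number $d$ of parameters tends to infinity, $d=o(n)$, and the squared Hellinger distance behaves like a multiple of $|\theta-\theta'|^\alpha$. We do so for models whose local likelihood ratios are close to one, such as cusp models, and for linear regression with Gaussian design and a known noise density having a suitable power singularity, such as a jump or a pole. In the first case we also find the limiting loss of the $\rho$-estimator on a thin net, at interior points of the model. It exceeds the optimal risk of estimators with values in the model for every $\alpha<2$, by a factor whose maximum is $4/3$. Our optimal robust estimators come from a minimax theorem, and no algorithm is given for them.

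## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a common density $s$ with respect to a measure $\mu$. A family of densities $\mathscr F$, which need not contain $s$, serves as a model. The loss is the squared Hellinger distance $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2\,d\mu$.

### 1.1. About estimation via testing

The procedures of Le Cam [18], Birgé [6], Baraud [1] and Baraud, Birgé and Sart [3] derive estimators from robust tests. Their risk satisfies
$$\mathbb E_s h^2(s,\hat s)\le C\big(h^2(s,\mathscr F)+D/n\big), \tag{1}$$
where $D$ is a dimension of the model. Compton and Li [10] recently obtained Hellinger guarantees of this kind for minimum-distance estimators.

Sart [23] considered parametric models on which $h^2(f_\theta,f_{\theta'})$ is comparable to a power $\alpha$ of the distance between the parameters. He built an estimator that satisfies (1) and needs few tests. On regular models of fixed dimension, where $\alpha=2$, he proved that it is also efficient, as are the estimators of Beran [5] and of [3]. In that setting, robustness costs nothing to first order.

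### 1.2. Efficiency on non-regular models

Outside that setting, (1) gives only a rate, because the constant $C$ is large. Sart's simulations suggest that something is really lost. For the uniform distribution on $[0,\theta]$, the risk of his estimator is about $40\%$ above that of the best multiple of the largest observation.

In fixed dimension, Ibragimov and Has'minskii [16] describe the optimal non-robust risk through a limit likelihood process. Lin, Martin and Yang [19] give lower bounds, up to constants, from the local behaviour of $h$. In high dimension, Opper and Haussler [21] and Barbier et al. [4] obtain exact Bayes risks for generalized linear models, with specific priors and $n$ proportional to $d$. These results do not address misspecification.

### 1.3. The purposes of this paper

We answer three questions.

*Does robustness force a loss in the leading constant?* Under the three assumptions of Section 2.1, it does not. Theorem 2.1 replaces the term $CD/n$ in (1) by the minimax risk itself, up to a fraction $\delta$ of the sample and a remainder $\delta D/n$. The assumptions allow jumps and unbounded likelihoods.

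*What is this constant?* Theorem 3.1 gives it when $d\to\infty$ and $d=o(n)$, for the two classes of models named in the abstract. For example, in regression with Gaussian design and uniform noise, the minimax risk of estimators with values in the model is equivalent to $0.44\ldots\times d/n$. A robust estimator attains it up to a factor $1+\delta$.

*Do tests attain it?* For the first class, Theorem 3.2 shows that the $\rho$-estimator on a thin net loses the factor
$$e(\alpha)=\frac{4-\alpha}{2}\Big(\frac{4-\alpha}{8-4\alpha}\Big)^{1-\alpha/2},\qquad e(2)=1. \tag{2}$$
This factor exceeds $1$ on $(0,2)$ and reaches its maximum $4/3$ at $\alpha=4/3$. This last theorem covers neither jumps nor the particular algorithm of [23].

Several of our tools come from elsewhere. The link between information and quadratic risk is due to Guo, Shamai and Verdú [14], and the link between information and metric dimension to Haussler and Opper [15]. Replacing a channel by a Gaussian one is familiar in matrix estimation [17]. Montanari [20] and Eldan [12] use weak side information to simplify a posterior distribution. The proof of Theorem 3.2 combines ideas of Chatterjee [7, 8] with the formula of Chen and Sen [9] for the ground state of spherical spin glasses.

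### 1.4. Organization of the paper and notation

Section 2 contains the general risk bound and Section 3 the exact constants. The proofs are in Section 4.

The measure $\mu$ is $\sigma$-finite and $\mathbb L^2(\mu)$ is separable, with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. We set
$$\Delta(f,g)=\sqrt8\,h(f,g)=\|2\sqrt f-2\sqrt g\|,\qquad \mathcal T_L(f,g)=\int f\log_+\frac f{Lg}\,d\mu .$$
We write $\mathrm{KL}$ for the Kullback–Leibler divergence, $I$ for mutual information, $X^j$ for $(X_1,\dots,X_j)$, and $N$ for a standard normal variable. A *prior* $\pi$ always has finite support, and $f_\pi=\int f\,d\pi(f)$. Estimators may be randomized. Constants $C$ do not depend on $n$ or $s$ and may vary between occurrences.

## 2. A sharp robust risk bound

### 2.1. Assumptions on the model

The sample space, the model $\mathscr F$ and a number $D\ge1$ may all depend on $n$. We suppose that $\varepsilon=\sqrt{D/n}$ tends to $0$. A *$K$-ball* is a set $\{f\in\mathscr F:\Delta(f,f_0)\le K\varepsilon\}$ with center $f_0\in\mathscr F$.

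**Assumption 2.1.** There is a constant $c$ such that, for each $\eta\ge\varepsilon$, the model has an $\eta$-net $S\subset\mathscr F$ for $\Delta$ with
$$\operatorname{Card}\{g\in S:\Delta(s,g)\le x\eta\}\le e^{cx^2D}\quad\text{for all densities $s$ and all $x\ge2$.}$$

**Assumption 2.2.** For all $K,\eta>0$ there is $L\ge1$ such that, for large $n$, each $K$-ball admits a density $q$ with
$$h^2(f,q)\le L\varepsilon^2\quad\text{and}\quad\mathcal T_L(f,q)\le\eta\varepsilon^2\quad\text{for all $f$ in the ball.}$$

**Assumption 2.3.** For all $K,\eta>0$ there is $L$ such that, for large $n$ and all priors $\pi,\pi'$ on the same $K$-ball,
$$\Big\|\int\sqrt f\,d\pi-\int\sqrt f\,d\pi'\Big\|\le\eta\varepsilon+L\,h(f_\pi,f_{\pi'}).$$

The first assumption bounds the metric dimension of Birgé [6]. The second is a uniform integrability condition, and it allows infinite divergences within the model. The third says that priors with close mixtures have close Hellinger barycenters.

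### 2.2. Basic ideas

When $D\to\infty$, a density $s$ may satisfy $h^2(s,f)=o(D/n)$ while the two laws of the sample are nearly singular. The behaviour of an estimator under $f$ then says little about its behaviour under $s$.

We therefore put a prior on the pair $(f,s)$ and prove two facts. First, a helper who knows $(f,s)$ can turn a sample from $s$ into a sample from $f$ while revealing only $o(D)$ units of information. Second, any help of this size is worth no more than a small fraction of additional observations. The minimax theorem then removes the prior.

### 2.3. A risk bound

Let $A$ be either $\mathscr F$ or the set $\mathscr D$ of all densities. Define
$$\mathfrak M_m(A)=\inf_{\hat s}\sup_{f\in\mathscr F}\mathbb E_f h^2(f,\hat s),$$
where $\hat s$ ranges over the $A$-valued estimators based on $m$ observations.

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 hold, and let $\delta\in(0,1/2)$. There is $C$ such that, for large $n$, some $A$-valued estimator satisfies, for every density $s$,*
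$$\mathbb E_s h^2(s,\hat s)\le\mathfrak M_{\lfloor(1-\delta)n\rfloor}(A)+\delta\frac Dn+C\,h^2(s,\mathscr F).$$

**Remark.** Assumption 2.2 cannot be dropped. In the Gaussian location model with $D=d\to\infty$, take a maximal $\varepsilon/2$-separated subset of a Euclidean ball of radius $\varepsilon$. By Fano's lemma, its minimax risk is of order $\varepsilon^2$. Now give each density a private atom of mass $\sqrt D/n$, and renormalize. Assumptions 2.1 and 2.3 still hold, and the minimax risk becomes $o(\varepsilon^2)$. The original densities are within $o(\varepsilon)$ of the new model, so the conclusion of the theorem fails for small $\delta$.

### 2.4. Regression with a singular noise

Let $X_i=(Z_i,Y_i)$, where
$$Y_i=\langle Z_i,\theta\rangle+W_i,\qquad Z_i\sim\mathcal N(0,\mathrm{Id}_d),\qquad|\theta|\le1, \tag{3}$$
and $W_i$ is independent of $Z_i$ with a known density $g$. For $\alpha\in(0,2)$, we call $g$ *$\alpha$-singular* if the following conditions hold.

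- (a) $h^2(g,g(\cdot-t))\sim b_g|t|^\alpha$ as $t\to0$, with $b_g>0$.
- (b) For some $y_0$, the functions $G_r(u)=r^{1-\alpha}g(y_0+ru)$ converge in $\mathbb L^1_{\rm loc}$, as $r\downarrow0$, to a non-constant function $G(u)=(c_+\mathbf 1_{u>0}+c_-\mathbf 1_{u<0})|u|^{\alpha-1}$.
- (c) $I(N;rN+W_1)\sim\kappa_gr^\alpha$ as $r\downarrow0$, with $\kappa_g>0$.

The information in (c) equals $\int\operatorname{Ent}[g(y-rN)]\,dy$, where $\operatorname{Ent}[V]=\mathbb E V\log V-\mathbb EV\log\mathbb EV$. It is evaluated by rescaling $y$ around the singular points. The uniform density on $[0,1]$ is $1$-singular, with $b_g=1$ and $\kappa_g=-2\int\Phi\log\Phi$, where $\Phi$ is the normal distribution function. The density $\frac14|y|^{-1/2}\mathbf 1_{|y|\le1}$, which serves in [23] as an example without a maximum likelihood estimator, is $\frac12$-singular. For it, $G(u)=\frac14|u|^{-1/2}$ and $\kappa_g=\int\operatorname{Ent}[G(u-N)]\,du$.

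**Proposition 2.1.** *If $g$ satisfies* (a) *and* (b) *and $d=o(n)$, the model* (3) *satisfies Assumptions 2.1–2.3 with $D=d$.*

## 3. Exact constants on parametric models

### 3.1. Assumptions on the model

Let $\mathscr F=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$. Throughout this section, $d\to\infty$, $d=o(n)$ and $\varepsilon^2=d/n$.

**Assumption 3.1.** There are constants $\alpha\in(0,2]$ and $r_0,\underline R,\overline R,b>0$ such that $\Theta$ is convex and contains a ball of radius $r_0$, and
$$\underline R|\theta-\theta'|^\alpha\le h^2(f_\theta,f_{\theta'})\le\overline R|\theta-\theta'|^\alpha\quad\text{on }\Theta.$$
Moreover, for each $K$, uniformly over the pairs with $|\theta-\theta'|^\alpha\le K\varepsilon^2$,
$$h^2(f_\theta,f_{\theta'})=b|\theta-\theta'|^\alpha+o(\varepsilon^2).$$

This is a Euclidean form of the assumption of [23], made exact at the scale of the risk. It implies Assumption 2.1 with $D=d$, by comparison of volumes. Under (a), the model (3) satisfies it with $b=b_g\mathbb E|N|^\alpha$.

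**Assumption 3.2.** For each $K$, uniformly over the same pairs,
$$\mathrm{KL}(f_\theta,f_{\theta'})\le4h^2(f_\theta,f_{\theta'})+o(\varepsilon^2).$$

This condition says that the local likelihood ratios are close to one. It excludes the jumps and poles of Section 2.4, but allows cusps. For instance, take in (3) a density $g(y)\propto e^{-|y|^p}$ with $0<p<1/2$. Then (a) holds with $\alpha=1+2p$, see [16, Chapter VI]. Assumption 3.2 follows from $|\log g(y-t)-\log g(y)|\le|t|^p$ and inequality (5) below.

### 3.2. The minimax risk

**Theorem 3.1.** *Let $d\to\infty$ and $d=o(n)$, and consider one of two cases.*

- *Case A: Assumptions 3.1 and 3.2 hold. Set $c_*=2^{-1-\alpha/2}/\alpha$.*
- *Case B: the model is* (3) *and $g$ is $\alpha$-singular. Set $c_*=b_g\mathbb E|N|^\alpha/(\alpha\kappa_g)$.*

*Then*
$$\mathfrak M_n(\mathscr F)\sim c_*\frac dn,\qquad\mathfrak M_n(\mathscr D)\sim2^{\alpha/2-1}c_*\frac dn .$$
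*Moreover, for $A\in\{\mathscr F,\mathscr D\}$ and $\delta>0$, there is $C$ such that, for large $n$, some $A$-valued estimator satisfies*
$$\mathbb E_sh^2(s,\hat s)\le(1+\delta)\,\mathfrak M_n(A)+C\,h^2(s,\mathscr F)\quad\text{for every density }s.$$

In Case A, we get $\mathfrak M_n(\mathscr D)\sim d/(4\alpha n)$, which is the Cramér–Rao value $d/(8n)$ when $\alpha=2$. For uniform noise, $c_*=\sqrt{2/\pi}\big/\big(-2\int\Phi\log\Phi\big)\approx0.44$. The same number appears in [21] in the Bayes learning curve of the perceptron.

### 3.3. The loss of the $\rho$-estimator

We use the test statistic of Baraud and Birgé [2],
$$T(f,f')=\sum_{i=1}^n\frac{\sqrt{f'(X_i)}-\sqrt{f(X_i)}}{\sqrt{f'(X_i)}+\sqrt{f(X_i)}},\qquad\text{with }0/0=0. \tag{4}$$
A *$\rho$-estimator* on a finite set $S$ is a minimizer of $f\mapsto\max_{f'\in S}T(f,f')$ over $S$. Let $\Theta_t$ be a maximal subset of $\Theta$ whose distinct points satisfy $|\theta-\theta'|^\alpha\ge td/n$. Let $\hat f_t$ be a $\rho$-estimator on $\{f_\theta:\theta\in\Theta_t\}$.

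**Theorem 3.2.** *Consider Case A. Suppose that $\Theta$ contains the ball of center $\theta_0$ and radius $r_0$, and that $h^2(s,f_{\theta_0})=o(d/n)$. For each $\delta>0$ there is $t_0>0$ such that, for every fixed $t\in(0,t_0]$,*
$$\mathbb P_s\Big[\Big|\frac nd\,h^2(s,\hat f_t)-e(\alpha)\,c_*\Big|>\delta\Big]\longrightarrow0,$$
*where $e(\alpha)$ is given by* (2).

The derivative of $\log e(\alpha)$ is $\frac12\log\frac{8-4\alpha}{4-\alpha}$, and $e(0+)=e(2)=1$. Hence $1<e(\alpha)\le e(4/3)=4/3$ on $(0,2)$. The worst case occurs for the noise density proportional to $\exp(-|y|^{1/6})$.

## 4. Proofs

### 4.1. Preliminary results

The elementary inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$ gives, for $L\ge1$,
$$\mathrm{KL}(f,g)\le(2+\log L)\|\sqrt f-\sqrt g\|^2+\mathcal T_L(f,g). \tag{5}$$
We also use $\mathrm{KL}\ge2h^2$ and the joint convexity of $h^2$: for random densities $f,f'$,
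$$h^2(\mathbb Ef,\mathbb Ef')\le\mathbb Eh^2(f,f'). \tag{6}$$

**Lemma 4.1.** *Let $S$ be a finite set of densities, and compute $T$ from $n_0$ observations with density $s$. Set $\Lambda=\log_+\sum_{f\in S}\exp(-2^{-12}n_0\Delta^2(s,f))$. With probability at least $1-e^{-\xi}$,*
$$T(f,f')\le n_0\Delta^2(s,f)-\frac{n_0}{64}\Delta^2(s,f')+64(2\Lambda+\xi)\quad\text{for all }f,f'\in S, \tag{7}$$
*and every $\rho$-estimator on $S$ satisfies $\Delta^2(s,\hat f)\le C[\Delta^2(s,S)+(\Lambda+\xi)/n_0]$.*

**Proof.** Let $\psi$ be a term of (4). By [2, Proposition 3],
$$\mathbb E\psi\le4h^2(s,f)-\tfrac38h^2(s,f'),\qquad\mathbb E\psi^2\le3\sqrt2\,\big(h^2(s,f)+h^2(s,f')\big).$$
Write $\Delta=\Delta(s,f)$ and $\Delta'=\Delta(s,f')$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\exp\big[(\psi-\Delta^2+\Delta'^2/64)/64\big]\le\exp\big[-2^{-12}(\Delta^2+\Delta'^2)\big].$$
Markov's inequality and a union bound give (7). For the last assertion, apply (7) to both ends of $-T(f,\hat f)=T(\hat f,f)\le\max_{f'}T(f,f')$. ∎

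### 4.2. Proof of Theorem 2.1

Fix $K$ and a $K$-ball with center $f_0$. Put a prior on the pairs $\omega=(f,s)$, where $f$ lies in the ball and $s$ is any density. Given $\omega$, the $X_i$ are i.i.d. with density $s$. Set $\bar\Delta^2=\mathbb E\Delta^2(s,f)$.

For an observation $O$, let $\mathcal R_A(O)$ be the infimum of $\mathbb E\Delta^2(f,\hat s)$ over the $A$-valued functions $\hat s$ of $O$. We may require $\Delta(\hat s,f_0)\le3K\varepsilon$, since any other value is worse than $f_0$. Let $\mathcal R^*_A(K,m)$ be the supremum of $\mathcal R_A(X^m)$ over all $K$-balls and all priors with $s=f$. Clearly $\mathcal R_A^*(K,m)\le8\mathfrak M_m(A)$.

In the next two lemmas, $\eta>0$ is arbitrary and $n$ is large. The constant $C$ depends on $K$ and $\eta$, but not on the ball or the prior.

**Lemma 4.2.** *Under Assumption 2.2, there are variables $V_1,\dots,V_m$ with the following properties. The pairs $(X_i,V_i)$ are i.i.d. given $\omega$. A fixed function of $(X_i,V_i)$ has density $f$ given $\omega$. Finally,*
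$$I(\omega;V^m\mid X^m)\le m(\eta\varepsilon^2+C\bar\Delta^2).$$

**Proof.** Take $L$ and $q$ from Assumption 2.2, applied with $\eta/2$. For $\gamma\in(0,1/2]$, define
$$k=\min\{(1-\gamma)s,f\},\qquad a=1-\int k\,d\mu\ge\gamma,\qquad\tilde f=(f-k)/a.$$
Given $\omega$ and $X_i=x$, let $V_i$ be a symbol $*$ with probability $k(x)/s(x)$. Otherwise draw $V_i$ from $\tilde f$. The variable equal to $X_i$ if $V_i=*$, and to $V_i$ if not, has density $k+a\tilde f=f$.

Compare the conditional law of $V_i$ with the fixed law $(1-\gamma)\delta_*+\gamma q$. They give the same mass to $*$ unless $x\in E=\{f<(1-\gamma)s\}$. Hence
$$\frac1mI(\omega;V^m\mid X^m)\le\mathbb E\Big[\log(1/\gamma)\int_Es\,d\mu+a\,\mathrm{KL}(\tilde f,q)\Big]. \tag{8}$$
Write $\Delta=\Delta(s,f)$. On $E$ we have $\sqrt s-\sqrt f\ge\gamma\sqrt s/2$. Thus $\int_Es\le\Delta^2/\gamma^2$ and $a\le\gamma+\Delta^2/\gamma^2$.

Next, put $f_1=(f-k)/\gamma=(f+(1-\gamma)(f-s)/\gamma)_+$. Where $s\le4f$,
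$$|\sqrt{f_1}-\sqrt f|\le\frac{|f-s|}{\gamma\sqrt f}\le\frac3\gamma|\sqrt f-\sqrt s|.$$
Elsewhere $f_1=0$ and $\sqrt f\le\sqrt s-\sqrt f$. Normalizing $\sqrt{f_1}$ at most doubles its distance to the unit vector $\sqrt f$, so $\|\tilde f^{1/2}-\sqrt f\|\le3\Delta/\gamma$.

Apply (5) with $L/\gamma$ in place of $L$. Since $\gamma\tilde f\le a\tilde f\le f$,
$$a\,\mathrm{KL}(\tilde f,q)\le\big(2+\log(L/\gamma)\big)\big(4\gamma L\varepsilon^2+C\Delta^2/\gamma^2\big)+\mathcal T_L(f,q).$$
We conclude from (8) by choosing $\gamma$ small. ∎

**Lemma 4.3.** *Suppose that Assumption 2.3 holds. Let $m<k$, and let $V$ be such that $(X^m,V)$ is independent of $(X_{m+1},\dots,X_k)$ given $\omega$. Then*
$$\mathcal R_A(X^k)\le\mathcal R_A(X^m,V)+\eta\varepsilon^2+C\Big(\bar\Delta^2+\frac{I(\omega;V\mid X^m)}{k-m}\Big).$$

**Proof.** By the chain rule and data processing,
$$\sum_{j=m}^{k-1}I(V;X_{j+1}\mid X^j)\le I(\omega;V\mid X^m).$$
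Choose $j$ for which the summand is at most $\iota=I(\omega;V\mid X^m)/(k-m)$. Then
$$2\,\mathbb Eh^2\big(\mathbb E[s\mid X^j,V],\mathbb E[s\mid X^j]\big)\le\iota.$$
Let $\pi$ and $\pi'$ be the posterior laws of $f$ given $X^j$ and given $(X^j,V)$. By (6) and the triangle inequality, $\mathbb Eh(f_\pi,f_{\pi'})\le\sqrt\iota+\bar\Delta$.

Put $F=2\sqrt f-2\sqrt{f_0}$. For any observation $O$,
$$\mathcal R_A(O)=\mathbb E\|F\|^2+\mathbb E\inf_y\big\{\|y\|^2-2\langle\mathbb E[F\mid O],y\rangle\big\},$$
where $y=2\sqrt g-2\sqrt{f_0}$ with $g\in A$ and $\|y\|\le3K\varepsilon$. Assumption 2.3 therefore gives, for any $\eta'>0$ and a corresponding $L$,
$$\mathcal R_A(X^j)-\mathcal R_A(X^j,V)\le12K\varepsilon\big(\eta'\varepsilon+L(\sqrt\iota+\bar\Delta)\big).$$
For small $\eta'$, the right side is at most $\eta\varepsilon^2+C(\iota+\bar\Delta^2)$. Adding observations cannot increase $\mathcal R_A$, and the lemma follows. ∎

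Theorem 2.1 is a consequence of the next statement.

**Proposition 4.1.** *Under Assumptions 2.1–2.3, let $\delta\in(0,1/2)$ and $m=\lfloor(1-\delta)n\rfloor$. There are $K$ and $C$ such that, for large $n$, some $A$-valued estimator satisfies*
$$\mathbb E_s\Delta^2(s,\hat s)\le\mathcal R^*_A(K,m)+\delta\varepsilon^2+C\Delta^2(s,\mathscr F)\quad\text{for all }s.$$

**Proof.** *Localization.* Set aside $n_0=\lfloor\delta n/2\rfloor$ observations, and let $k=n-n_0$. Take the net of Assumption 2.1 at a scale $C_\delta\varepsilon$, with $C_\delta$ so large that $\Lambda\le CD$ in Lemma 4.1 for all $s$. Let $f_0$ be a $\rho$-estimator on this net, computed from the $n_0$ observations. For any $f\in\mathscr F$, with probability at least $1-e^{-\xi}$,
$$\Delta^2(f,f_0)\le C\Delta^2(s,f)+C'_\delta(1+\xi)\varepsilon^2.$$
Since $x\mathbf 1_{x>y}\le2(x-y/2)_+$, we can fix $K$ such that
$$\mathbb E_s\big[\Delta^2(f,f_0)\mathbf 1_{\Delta(f,f_0)>K\varepsilon}\big]\le C\Delta^2(s,f)+\delta\varepsilon^2/64. \tag{9}$$

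*Estimation on a ball.* Condition on $f_0$ and consider the $K$-ball with this center. Apply Lemma 4.3, and then Lemma 4.2 with a smaller value of $\eta$. As $k-m\ge\delta n/2$, we obtain for each $\eta>0$ and every prior on $\omega$
$$\mathcal R_A(X^k)\le\mathcal R_A^*(K,m)+\eta\varepsilon^2+C\bar\Delta^2. \tag{10}$$

The loss $\|F-y\|^2$ is an affine function of $(y,\|y\|^2)$. Let $\mathcal C$ be the closed convex hull of these points in $\mathbb L^2(\mu)\times\mathbb R$. Fix a probability equivalent to $\mu^{\otimes k}$. The $\mathcal C$-valued functions of $X^k$ form a bounded closed convex subset of the corresponding $\mathbb L^2$ space, hence a weakly compact one. On this set, the risk at each $\omega$ is affine and norm continuous, hence weakly continuous.

The minimax theorem [13] now applies to (10). Approximating the points of $\mathcal C$ by finite convex combinations, we get a randomized $A$-valued estimator with $\Delta(\hat s,f_0)\le3K\varepsilon$ and
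$$\mathbb E_s\Delta^2(f,\hat s)\le\mathcal R^*_A(K,m)+2\eta\varepsilon^2+C\Delta^2(s,f)$$
for all $f$ in the ball and all $s$.

*Conclusion.* Fix $f\in\mathscr F$. If $f$ lies in the ball, then $\Delta(f,\hat s)\le4K\varepsilon$, so that
$$\Delta^2(s,\hat s)\le\Delta^2(f,\hat s)+\eta\varepsilon^2+C\Delta^2(s,f).$$
Otherwise, $\Delta^2(s,\hat s)\le2\Delta^2(s,f)+32\Delta^2(f,f_0)$, and we use (9). It remains to take $\eta=\delta/6$ and the infimum over $f$. ∎

### 4.3. Proof of Proposition 2.1

By (a), $h^2(g,g(\cdot-t))$ is comparable to $\min(1,|t|^\alpha)$. Thus $h^2(f_\theta,f_{\theta'})$ is comparable to $|\theta-\theta'|^\alpha$, which gives Assumption 2.1. Set $r=\varepsilon^{2/\alpha}$. After a translation of $Y$, the parameters of a $K$-ball satisfy $|\theta|\le Cr$.

*Assumption 2.2.* Let $q_r$ be the convolution of $g$ with the density $e^{-|t|/r}/(2r)$, and write $g_t=g(\cdot-rt)$. By (6),
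$$h^2(g_t,q_r)\le Cr^\alpha(1+|t|^\alpha). \tag{11}$$
Any two densities satisfy $\int_{f>4f'}f\le8h^2(f,f')$. Also $q_{r/\lambda}\le\lambda q_r$ for $\lambda\ge1$. Therefore $\int_{g>4\lambda q_r}g\le C(r/\lambda)^\alpha$. Integrating in $\lambda$ gives $\mathcal T_L(g,q_r)\le Cr^\alpha L^{-\alpha}$ for $L\ge4$.

Moreover $q_r(y)\ge e^{-|t|}q_r(y-rt)$, and (11) bounds the $g_t$-mass of $\{g_t>Lq_r\}$. Hence, for $L\ge16$,
$$\mathcal T_L(g_t,q_r)\le Cr^\alpha\Big[L^{-\alpha/2}+(1+|t|^\alpha)\big(|t|-\tfrac12\log L\big)_+\Big]. \tag{12}$$
Average (11) and (12) over $t=\langle Z,\theta\rangle/r$, a Gaussian variable with bounded variance. This proves Assumption 2.2, with the law $q$ under which $Y$ has density $q_r$ and is independent of $Z$.

*Assumption 2.3.* Let $\mathcal P_M$ be the set of laws on $\mathbb R$ with fourth moment at most $M$. We claim that for all $M,\eta>0$ there is $L$ such that, for small $r$ and all $\nu,\nu'\in\mathcal P_M$,
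$$\big\|\sqrt{G_r}*\nu-\sqrt{G_r}*\nu'\big\|\le\eta+L\big\|\sqrt{G_r*\nu}-\sqrt{G_r*\nu'}\big\|, \tag{13}$$
with norms in $\mathbb L^2(\mathbb R)$.

We have $\|\sqrt{G_r(\cdot-t)}-\sqrt{G_r}\|^2\le C|t|^\alpha$. By convexity, the squares of both norms in (13) are at most $C\,\mathbb E|t-t'|^\alpha$ for any coupling $(t,t')$ of $\nu$ and $\nu'$. The set $\mathcal P_M$ is compact for this transportation cost. If the claim failed, there would thus be $\nu\ne\nu'$ in $\mathcal P_M$ and a sequence $r\to0$ along which the norm on the right of (13) tends to $0$.

On a bounded interval, the integral of $G_r(\cdot-t)$ is at most $C(1+|t|^\alpha)$. By dominated convergence, $G*\nu=G*\nu'$. The function $G_2=G(\cdot+1)-2G+G(\cdot-1)$ is integrable, and $G_2*\nu=G_2*\nu'$. By homogeneity, the Fourier transform of $G_2$ has modulus $c(1-\cos x)|x|^{-\alpha}$. Here $c\neq0$, because $G$ is not a polynomial. Hence $\nu=\nu'$, a contradiction.

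Now apply (13), for each value $z$ of the design, to the laws of $\langle z,\theta\rangle/r$ under $\pi$ and $\pi'$. The sum $M(z)$ of their fourth moments satisfies $\mathbb EM(Z)\le C$. When $M(z)>M$, the square of the left side of (13) is at most $CM(z)^{\alpha/4}$. These values of $z$ therefore contribute at most $CM^{\alpha/4-1}$. Squaring (13), integrating in $z$ and multiplying by $r^\alpha=\varepsilon^2$ gives Assumption 2.3. ∎

### 4.4. Consequences of Assumption 3.2

**Lemma 4.4.** *In Case A, Assumptions 2.2 and 2.3 hold. Moreover, for each $K$ there is $\tau=\tau_n\to0$ such that, uniformly over the $K$-balls with center $f_0$ and their elements $f$,*
$$2\sqrt f=(2+\ell_f)\sqrt{f_0}+e_f,\qquad|\ell_f|\le\tau,\quad\|\ell_f\sqrt{f_0}\|\le K\varepsilon,\quad\|e_f\|=o(\varepsilon). \tag{14}$$
*If $f,f'$ are independent draws from a prior $\pi$ on the ball and $X_1$ has density $f$, then, uniformly in $\pi$,*
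$$I(f;X_1)=\tfrac14\mathbb E\Delta^2(f,f')+o(\varepsilon^2). \tag{15}$$

**Proof.** The function $J=(f-f_0)\log(f/f_0)-4(\sqrt f-\sqrt{f_0})^2$ is non-negative, and $\int J=o(\varepsilon^2)$ by Assumption 3.2. Where $f>4f_0$, we have $f\log(f/f_0)\le CJ$. This gives Assumption 2.2 with $q=f_0$.

Where $2|\sqrt f-\sqrt{f_0}|>\tau\sqrt{f_0}$, we have $(\sqrt f-\sqrt{f_0})^2\le C_\tau J$. Set $\ell_f=0$ there and $\ell_f=2(\sqrt{f/f_0}-1)$ elsewhere, with $\ell_f=0$ if $f_0=0$. Letting $\tau\to0$ slowly gives (14).

At each point of the sample space, $2\sqrt{f_\pi}$ is the $\mathbb L^2(\pi)$ norm of $2\sqrt f$. Also
$$0\le\|2+\ell_f\|_{\mathbb L^2(\pi)}-(2+\mathbb E\ell_f)\le\tau\|\ell_f\|_{\mathbb L^2(\pi)}.$$
It follows that
$$\|\sqrt{f_\pi}-\mathbb E\sqrt f\|=o(\varepsilon). \tag{16}$$
This proves Assumption 2.3 and shows that mixtures also have the form (14).

Let $g,g'$ be two densities of this form, with remainders $e,e'$. Where $|e|+|e'|\le\tau\sqrt{f_0}$, their ratio is $1+O(\tau)$. Elsewhere, $2|\sqrt g-\sqrt{g'}|\le3(|e|+|e'|)$. Expanding the non-negative function $g\log(g/g')-g+g'$ on the first set gives
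$$\mathrm{KL}(g,g')\ge\tfrac12\Delta^2(g,g')-o(\varepsilon^2).$$
Finally,
$$I(f;X_1)=\mathbb E\,\mathrm{KL}(f,f_\pi)=\mathbb E\,\mathrm{KL}(f,f_0)-\mathrm{KL}(f_\pi,f_0).$$
The first expression gives the lower bound in (15). The second gives the upper bound, by Assumption 3.2 and (16). ∎

### 4.5. Proof of Theorem 3.1

Set $\beta=\alpha/2$ and $p=d/\alpha$. Let $\kappa=2^{1+\beta}b$ in Case A and $\kappa=\kappa_g$ in Case B. In both cases, $c_*=b/(\alpha\kappa)$ and Assumptions 2.1–2.3 and 3.1 hold.

By Schoenberg's theorem [24], there is a map $\phi$ from $\mathbb R^d$ to a Hilbert space with $\|\phi(\theta)-\phi(\theta')\|^2=|\theta-\theta'|^\alpha$. Given a prior on $\theta$ and an observation $O$, let $\theta'$ be a draw from the posterior, and put
$$v(O)=\tfrac12\mathbb E|\theta-\theta'|^\alpha=\mathbb E\|\phi(\theta)-\mathbb E[\phi(\theta)\mid O]\|^2 .$$

We use two identities from [14, 22]. Let $S$ be a bounded random vector, and let $O_t$ be $\sqrt t\,S$ plus independent standard Gaussian noise. With $\Sigma_t=\operatorname{Cov}(S\mid O_t)$,
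$$\frac{\mathrm d}{\mathrm dt}I(S;O_t)=\tfrac12\mathbb E\operatorname{tr}\Sigma_t,\qquad\frac{\mathrm d}{\mathrm dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\operatorname{tr}\Sigma_t^2. \tag{17}$$
Let $\Gamma_t$ be this observation for $S=\phi(\theta)$, and set $w_t=v(\Gamma_t)$. Translating the prior leaves $w_t$ unchanged. Dilating it by $\lambda$ changes $w_t$ into $\lambda^\alpha w_{\lambda^\alpha t}$.

**Lemma 4.5.** *For every prior on $\mathbb R^d$ and every $t>0$, we have $w_t\le2p/t$. For all $t>0$ and $K>2$, some prior on $\{|\theta|^\alpha\le Kp/t\}$ satisfies $w_t\ge(2-21/\log K)\,p/t$.*

**Proof.** For the upper bound we may take $t=1$. Let $w$ be the value of $w_1$ for the given prior. Fix $\lambda>1$, and consider the new parameter
$$\theta=\sum_{j=1}^J\lambda^{-j/\alpha}\theta_j,$$
where the $\theta_j$ are independent draws from that prior. Revealing all the terms except the $j$th shows that $v(\Gamma_{\lambda^j})\ge\lambda^{-j}w$. By (17) and monotonicity,
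$$I(\theta;\Gamma_{\lambda^J})\ge\tfrac12J(1-1/\lambda)\,w.$$
On the other hand, $\theta$ lies in a ball that does not depend on $J$. This ball is covered by $C\lambda^{Jp}$ balls of radius $\lambda^{-J/\alpha}$, with $C$ independent of $J$. Conditioning on the small ball that contains $\theta$ gives
$$I(\theta;\Gamma_{\lambda^J})\le Jp\log\lambda+\log C+\tfrac12.$$
Letting $J\to\infty$ and then $\lambda\downarrow1$ yields $w\le2p$.

For the lower bound, set $t_1=Kp$ and $r^\alpha=2/K$. Take the uniform prior on a maximal $r$-separated subset of the unit ball. Its entropy is at least $p\log(K/2)$. By Gibbs' inequality, the conditional entropy of $\theta$ given $\Gamma_{t_1}$ is at most
$$t_1\mathbb E|\theta-\theta'|^\alpha+\max_{x}\log\sum_y e^{-t_1|x-y|^\alpha}\le4p+\log\Big(1+3^d\sum_{j\ge1}(j+1)^pe^{-2pj}\Big)\le9p.$$
Here $x,y$ range over the support, and we used the upper bound just proved together with $1\le d\le2p$.

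Since $w_t\le1$, (17) now gives $\int_p^{Kp}w_t\,\mathrm dt\ge2p\log K-21p$. Thus $tw_t\ge(2-21/\log K)p$ for some $t\le Kp$. A dilation moves this time to the prescribed one. ∎

From now on, $r=\varepsilon^{2/\alpha}$. On a $K$-ball with center $f_{\theta_0}$, the rescaled parameter $u=(\theta-\theta_0)/r$ is bounded by a constant.

**Lemma 4.6.** *Consider a sequence of priors on $K$-balls for which the covariance matrix of $(u,|u|^2)$ tends to $0$ in operator norm. Let $\sigma^2=\mathbb E|u-\mathbb Eu|^2$, let $u'$ be an independent copy of $u$, and let $X_1$ have density $f_\theta$. Then*
$$\tfrac12\mathbb E|u-u'|^\alpha=2^{\beta-1}\sigma^\alpha+o(1),\qquad\inf_x\mathbb E|u-x|^\alpha=\sigma^\alpha+o(1),\qquad I(\theta;X_1)=\varepsilon^2\big(\kappa\sigma^\alpha+o(1)\big).$$

**Proof.** Put $\bar u=u-\mathbb Eu$. Then $|\bar u|^2$ is an affine function of $(u,|u|^2)$ with bounded coefficients, so its variance tends to $0$. Also $\langle\bar u,\bar u'\rangle\to0$ and $\langle\bar u,x\rangle\to0$ in $\mathbb L^2$, uniformly for bounded $x$. Hence, in $\mathbb L^2$,
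$$|u-u'|^2=2\sigma^2+o(1),\qquad|u-x|^2=\sigma^2+|x-\mathbb Eu|^2+o(1).$$
The infimum over $x$ may be restricted to the convex hull of the support. This proves the first two assertions. In Case A, the third follows from (15).

In Case B, let $\nu_z$ be the law of $\langle z,\bar u\rangle$. For a law $\nu$ and a variable $t\sim\nu$, define
$$I_r(\nu)=r^{-\alpha}I(t;rt+W_1)=r^{-\alpha}\big[\mathbb E\,\mathrm{KL}(g_t,q_r)-\mathrm{KL}(\mathbb Eg_t,q_r)\big].$$
Then $I(\theta;X_1)=\varepsilon^2\,\mathbb EI_r(\nu_Z)$.

We first show that the functions $I_r$ are equicontinuous on $\mathcal P_M$. We have $\mathrm{KL}(f,q_r)=\int q_r\,k(\sqrt{f/q_r})$, where $k(1)=0$ and $k'(x)=4x\log x$. Define $k_L$ by $k_L(1)=0$ and $k_L'(x)=4x\log\min(x,\sqrt L)$. Replacing $k$ by $k_L$ changes the divergence by at most $\mathcal T_L(f,q_r)$, which is convex in $f$. Moreover $|k_L'(x)|\le C_L|x-1|$. By (6), (11), (12) and the Cauchy–Schwarz inequality, any coupling $(t,t')$ of $\nu,\nu'\in\mathcal P_M$ satisfies
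$$|I_r(\nu)-I_r(\nu')|\le\eta_{L,M}+C_{L,M}\big(\mathbb E|t-t'|^\alpha\big)^{1/2},$$
where $\eta_{L,M}\to0$ as $L\to\infty$.

Next we argue as Diaconis and Freedman [11]. For real $x$, the characteristic function of $\nu_Z$ satisfies
$$\mathbb E\big|\hat\nu_Z(x)-e^{-x^2\sigma^2/2}\big|^2=\mathbb Ee^{-x^2|u-u'|^2/2}-2e^{-x^2\sigma^2/2}\,\mathbb Ee^{-x^2|\bar u|^2/2}+e^{-x^2\sigma^2}\longrightarrow0.$$
The fourth moment of $\nu_Z$ has bounded expectation. Equicontinuity thus gives $I_r(\nu_Z)-I_r(\mathcal N(0,\sigma^2))\to0$ in probability. By (5), (11) and (12), $I_r(\nu)\le C\int(1+|t|^3)\,d\nu$, so the convergence also holds in mean. Finally, $I_r(\mathcal N(0,\sigma^2))=\kappa_g\sigma^\alpha+o(1)$ by (c). ∎

We return to the theorem. Fix a prior on a $K$-ball, and let the $X_i$ have density $f_\theta$. All the remainders below are uniform over the ball and the prior.

*Side information.* Draw $\lambda$ uniformly from $[0,\sqrt d\,]$. Let $U$ consist of $\lambda$ and of $\sqrt\lambda\,(u,|u|^2)$ plus standard Gaussian noise. By (17), $I(\theta;U)\le C\sqrt d$.

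Let $O$ be any observation that is independent of $U$ given $\theta$. The second identity in (17), applied conditionally on $O$ and integrated in $\lambda$, gives
$$\mathbb E\big\|\operatorname{Cov}\big((u,|u|^2)\mid O,U\big)\big\|_{\rm op}^2\le C/\sqrt d.$$
Lemma 4.6 therefore applies, in probability, to the posterior given $(O,U)$. The quantities in that lemma are bounded, the information being $O(\varepsilon^2)$ by (5) and Assumption 2.2. So we may take expectations. With $c=2^{2-\beta}\kappa$, a new observation $X$ satisfies
$$I(\theta;X\mid O,U)=\tfrac c2\,v(O,U)+o(\varepsilon^2). \tag{18}$$
We also obtain
$$\mathcal R_{\mathscr F}(O,U)=8b\,2^{1-\beta}v(O,U)+o(\varepsilon^2),\qquad\mathcal R_{\mathscr D}(O,U)=8b\,v(O,U)+o(\varepsilon^2). \tag{19}$$
The first formula uses the convexity of $\Theta$. The second holds because the posterior mean of $\sqrt f$ has norm $1-O(\varepsilon^2)$, so that normalizing it has a negligible effect.

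*Comparison with the Gaussian experiment.* By (17), formula (18) remains true when $X$ is replaced by an independent copy of $\Gamma_c$. Replace the observations one at a time, using the chain rule. Since $j$ copies of $\Gamma_c$ are equivalent to $\Gamma_{cj}$, we get for $j\le2n$
$$I(\theta;X^j\mid U)=I(\theta;\Gamma_{cj}\mid U)+o(d)=I(\theta;\Gamma_{cj})+o(d).$$
Write $v_j=v(X^j,U)$. By (17) and (18), this reads
$$\sum_{i<j}v_i=\int_0^jw_{ct}\,\mathrm dt+o(d).$$
Both $v$ and $w$ are non-increasing. Hence, if $j<k\le2n$ and $(k-j)/n$ is bounded away from $0$,
$$v_k\le w_{cj}+o(\varepsilon^2),\qquad w_{ck}\le v_j+o(\varepsilon^2). \tag{20}$$

*Lower bounds.* Take $j=n$ and $k=\lceil(1+\delta)n\rceil$. Use the prior of Lemma 4.5 at time $ck$, translated into $\Theta$, with a large value of $K$. Then (20) gives
$$v_n\ge(1-2\delta)\frac{2p}{cn}-o(\varepsilon^2).$$
Also $8\mathfrak M_n(A)\ge\mathcal R_A(X^n,U)$. Since $b\,2^{1-\beta}\cdot2p/c=c_*d$, both lower bounds follow from (19).

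*Upper bounds.* Let $\delta<1/4$ and $m_i=\lfloor(1-i\delta)n\rfloor$. Lemma 4.3 with $V=U$ and $s=f$ gives
$$\mathcal R_A(X^{m_1})\le\mathcal R_A(X^{m_2},U)+o(\varepsilon^2).$$
By (20) and Lemma 4.5, $v_{m_2}\le2p/(cm_3)+o(\varepsilon^2)$. Thus (19) gives, for every fixed $K$,
$$\mathcal R^*_{\mathscr F}(K,m_1)\le\frac{8c_*d}{m_3}+o(\varepsilon^2),\qquad\mathcal R^*_{\mathscr D}(K,m_1)\le2^{\beta-1}\frac{8c_*d}{m_3}+o(\varepsilon^2).$$
As $\delta$ is arbitrary, Proposition 4.1 yields the upper bounds and the robust inequality. ∎

### 4.6. Proof of Theorem 3.2

Rescale the parameter so that $8b=1$. Let $B$ be the centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $\mathbb E(B(u)-B(u'))^2=|u-u'|^\alpha$.

**Lemma 4.7.** *As $d\to\infty$, we have $d^{-1/2}\,\mathbb E\sup_{|u|=1}B(u)\to E_\alpha$, where $E_\alpha^2=8e(\alpha)c_*$.*

**Proof.** The case $\alpha=2$ is immediate, so let $\beta<1$. On the sphere, $B$ has the same increments as the Gaussian field with covariance $\zeta(\langle u,u'\rangle)$, where
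$$\zeta(q)=2^{\beta-1}\big(1-(1-q)^\beta\big)=\sum_{k\ge1}c_kq^k,\qquad c_k\ge0.$$
Let $\zeta_M$ be the sum of the first $M$ terms. The field formed by the other terms has increments of variance at most $\min(|u-u'|^\alpha,4\sum_{k>M}c_k)$. By Dudley's entropy bound, its expected supremum divided by $\sqrt d$ tends to $0$ as $M\to\infty$, uniformly in $d$.

By rotation invariance, the linear term of $\zeta_M$ acts as an external field of strength $\sqrt{c_1}$. The formula of Chen and Sen [9, Theorem 1] states that the normalized expected supremum for $\zeta_M$ converges to
$$Q_M=\inf_\varphi\frac12\Big[\zeta_M'(0)\varphi(0)+\int_0^1\Big(\zeta_M''(q)\varphi(q)+\frac1{\varphi(q)}\Big)\mathrm dq\Big].$$
The infimum is over the positive, continuous, concave, non-increasing functions on $[0,1]$.

Let $q_0=1/(2-\beta)$, so that $\zeta'(q_0)=q_0\zeta''(q_0)$. Then
$$\zeta_M'(0)=\int_0^{q_0}\big(\zeta''(q_0)-\zeta''(q)\big)\mathrm dq\ge\int_0^{q_0}\big(\zeta_M''(q_0)-\zeta_M''(q)\big)\mathrm dq.$$
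Since $\varphi(0)\ge\varphi(q)$, the inequality of arithmetic and geometric means gives
$$Q_M\ge\int_0^1\zeta_M''(q\vee q_0)^{1/2}\,\mathrm dq.$$
Conversely, the admissible functions $\varphi(q)=\zeta''(q\vee q_0)^{-1/2}+\eta$, with $\eta\downarrow0$, give $Q_M\le\int_0^1\zeta''(q\vee q_0)^{1/2}\,\mathrm dq$. Letting $M\to\infty$, we find that the limit exists and
$$E_\alpha^2=\Big(\int_0^1\zeta''(q\vee q_0)^{1/2}\,\mathrm dq\Big)^2=\frac{2^{\beta-1}}\beta(2-\beta)^{2-\beta}(1-\beta)^{\beta-1}=8e(\alpha)c_*.\qquad∎$$

Fix $t$, and index the net by $u=(\theta-\theta_0)/r$. Let $S_K$ be the part of the net where $|u|^\beta\le K$. It has $e^{O(d)}$ points. Apply (14) with $f_0=f_{\theta_0}$, and define
$$\xi_i(u)=\ell_u(X_i)-\mathbb E_s\ell_u(X_i),\qquad\mathcal L(u)=\sum_{i=1}^n\xi_i(u)-\frac d2|u|^\alpha.$$

*Step 1. Uniformly over $u,u'\in S_K$,*
$$T(u,u')=\tfrac14\big(\mathcal L(u')-\mathcal L(u)\big)+o_{\mathbb P}(d). \tag{21}$$
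Let $f,f'$ be the two densities, $\psi$ the function summed in (4), and $y=(\sqrt f+\sqrt{f'})/2$. Expanding $s=(y+(\sqrt s-y))^2$ gives
$$\int\psi s=h^2(s,f)-h^2(s,f')+\int\psi\,(\sqrt s-y)^2.$$
Where $|e_f|+|e_{f'}|\le\tau\sqrt{f_0}$, we have $|\psi|\le C\tau$. Elsewhere, $|\sqrt s-y|\le|\sqrt s-\sqrt{f_0}|+|e_f|+|e_{f'}|$. Hence $\int|\psi|(\sqrt s-y)^2=o(\varepsilon^2)$, and
$$n\int\psi s=\frac d8\big(|u|^\alpha-|u'|^\alpha\big)+o(d).$$

Next, $\psi\sqrt s=(\sqrt{f'}-\sqrt f)/2+\psi(\sqrt s-y)$. By (14), the bounded function $\chi=\psi-(\ell_{u'}-\ell_u)/4$ therefore satisfies $n\int\chi^2s=o(d)$. For every fixed real $\lambda$, it follows that
$$\mathbb E\exp\Big(\lambda\sum_i\big(\chi(X_i)-\mathbb E\chi(X_i)\big)\Big)=e^{o(d)}.$$
A union bound over the pairs, with $|\lambda|$ arbitrarily large, proves (21).

*Step 2. For every deterministic non-empty set $S'\subset S_K$,*
$$\max_{S'}\mathcal L=\mathbb E\max_{u\in S'}\Big(\sqrt d\,B(u)-\frac d2|u|^\alpha\Big)+o_{\mathbb P}(d). \tag{22}$$
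Taking squared norms in (14) shows that $\int\ell_uf_0=o(\varepsilon)$. As $h(s,f_0)=o(\varepsilon)$, we deduce that
$$\mathbb E\big(\xi_i(u)-\xi_i(u')\big)^2=\varepsilon^2|u-u'|^\alpha+o(\varepsilon^2).$$

Fix $\lambda>0$, and let $\Psi(x)=\lambda^{-1}\log\sum_{u\in S'}e^{\lambda x(u)}$. This is within $O(d/\lambda)$ of $\max_{S'}x$. Write $\langle\cdot\rangle$ for the average over independent points $u,u'$ drawn with weights proportional to $e^{\lambda x}$. Then $\Psi(x+\xi)-\Psi(x)=\lambda^{-1}\log\langle e^{\lambda\xi(u)}\rangle$. For a centered process $\xi$, Taylor's formula gives
$$\mathbb E\Psi(x+\xi)-\Psi(x)=\frac\lambda4\big\langle\mathbb E(\xi(u)-\xi(u'))^2\big\rangle+O\Big(\lambda^2\max_{u,u'}\mathbb E\big[|\xi(u)|^3e^{\lambda|\xi(u)|+\lambda|\xi(u')|}\big]\Big).$$
The remainder is $o(\varepsilon^2)$ both for $\xi=\xi_i$, since $|\xi_i|\le2\tau$, and for $\xi=\varepsilon B$. Replacing the $\xi_i$ one at a time by independent copies of $\varepsilon B$ therefore changes $\mathbb E\Psi(\mathcal L)$ by $o(d)$.

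Finally, $|\Psi(x+\xi_i)-\Psi(x)|\le e^{2\lambda\tau}\langle|\xi_i(u)|\rangle$. The Efron–Stein inequality gives $\operatorname{Var}\Psi(\mathcal L)=O(d)$. As $\lambda$ is arbitrary, (22) follows.

*Step 3. Location of the maximum.* By Dudley's bound, for $0<\eta\le K$,
$$\mathbb E\sup\big\{|B(u)-B(u')|:\ |u|^\beta,|u'|^\beta\le K,\ |u-u'|^\beta\le\eta\big\}\le C\eta\sqrt{d\log(2K/\eta)}. \tag{23}$$
On the sphere $|u|^\beta=x$, the supremum of $B$ has mean $x(E_\alpha+o(1))\sqrt d$ and variance at most $x^2$.

Fix $\delta'\in(0,1)$, and let $S'=\{u\in S_K:||u|^\beta-E_\alpha|\ge\delta'\}$. Use finitely many spheres and (23), with $\eta$ arbitrarily small. Since $xE_\alpha-x^2/2=(E_\alpha^2-(x-E_\alpha)^2)/2$, formula (22) gives
$$\max_{S'}\mathcal L\le\frac d2\big(E_\alpha^2-\delta'^2\big)+o_{\mathbb P}(d).$$
Now suppose that $K\ge E_\alpha+1$ and $t\le1$. For large $n$, each point $u$ of the sphere $|u|^\beta=E_\alpha$ has a neighbour $u'\in S_K$ with $|u-u'|^\beta\le\sqrt t$. Apply (23) with radius $E_\alpha+1$. For $t\le t_0$, where $t_0$ depends on $\delta'$ but not on $K$, we get
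$$\max_{S_K}\mathcal L\ge\frac d2\big(E_\alpha^2-\delta'^2/2\big)-o_{\mathbb P}(d).$$
Thus, with probability tending to one, a point that maximizes $\mathcal L$ over $S_K$ up to $o_{\mathbb P}(d)$ lies outside $S'$.

*Step 4. Conclusion.* Fix $t\le t_0$. By Assumption 3.1 and comparison of volumes, $\Lambda\le C_td$ in Lemma 4.1. Apply that lemma with $\xi=d$, and take $K$ large. With probability tending to one, the parameter $\hat u$ of $\hat f_t$ belongs to $S_K$, and $T(u,u')\le0$ whenever $|u|^\beta\le E_\alpha+1$ and $u'\notin S_K$.

Let $u^*$ maximize $\mathcal L$ over $S_K$. By Step 3 and (21), the maximum of $T(u^*,\cdot)$ over the whole net is $o_{\mathbb P}(d)$. By definition of the $\rho$-estimator, $T(\hat u,u^*)\le o_{\mathbb P}(d)$. So $\hat u$ maximizes $\mathcal L$ up to $o_{\mathbb P}(d)$, and Step 3 gives $||\hat u|^\beta-E_\alpha|<\delta'$ with probability tending to one. Since
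$$\frac nd\,h^2(s,\hat f_t)=\frac{|\hat u|^\alpha}8+o_{\mathbb P}(1)\qquad\text{and}\qquad\frac{E_\alpha^2}8=e(\alpha)c_*,$$
the theorem follows by taking $\delta'$ small. ∎
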